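# Safe Reinforcement Learning via Sample Manipulation Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe reinforcement learning (RL) methods enforce a cost limit through the update direction and use the sample size to control accuracy. We show that sample sizes can enforce the limit by themselves. Our method repeats one fixed conflict-avoiding update, which never receives the costs or their limits, and decides only how many rollouts estimate each gradient. For smooth nonconvex problems with several constraints, nondegenerate noise and a constraint qualification, it becomes safe, stays safe, and finds an $\varepsilon$-KKT point with $\widetilde O(\varepsilon^{-4})$ rollouts. For the projection update of Efficient Safe Policy Optimization (ESPO), on problems with a single Pareto front, we find the exact threshold on the ratio of cost samples to reward samples. It is proportional to the cube of the Lagrange multiplier. Above the threshold our method succeeds. Below it, every adaptive sampling strategy with large reward batches remains unsafe for an exponentially long time.

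## 1 Introduction

Safe RL maximizes reward subject to limits on expected costs. Primal methods do this by switching. CRPO [3] follows the reward gradient when the policy is safe and a cost gradient otherwise. PCRPO [2] adds a soft region in which conflicting gradients are projected. ESPO, due to Gu et al. [1], keeps these three modes and also enlarges or shrinks the batch according to gradient conflict.

Two observations suggest that such sample manipulation can affect only efficiency:

- For a fixed linear combination of unbiased gradients, the expected update does not depend on the sample sizes.
- With exact gradients, the projection update vanishes at every Pareto optimal policy, whether safe or not.

Nevertheless, the Walker experiments of [1] set the upper slack to $h^+=+\infty$. This disables the cost-only mode and leaves the sampled projection update as the only response to a violation. We therefore ask: **Can sample manipulation alone make a policy safe, with an update rule that is never told the cost limit?**

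It can. A conflict-avoiding step improves every *estimated* objective. An accurately estimated objective is thus protected, while a noisily estimated one can be traded away. Allocating samples moves the policy along the Pareto front in a direction of our choice.

We make three contributions:

- We give Sampling-Only Policy Optimization (SOPO), which finds safe $\varepsilon$-KKT points with $\widetilde O(\varepsilon^{-4})$ rollouts. This is the exponent of stochastic gradient descent without constraints [18].
- For ESPO's projection update, we determine the exact sample ratio needed to reach safety. The lower bound covers history-dependent strategies, even those that know the environment.
- We show that rescaling a shared batch, as ESPO does, cannot replace this ratio. On an explicit problem, ESPO with $h^+=+\infty$ stays unsafe for an exponentially long time.

## 2 Related Works

Existing safe optimization methods pass the constraint value into the update. They use it to select a mode [1–3], to add a term normal to the boundary [4], or to form a barrier [5]. Fan et al. [4] motivate their term by noting that gradient geometry does not locate the safety boundary. Our results show that sample sizes can supply this information. For comparison, the barrier method of [5] keeps its iterates safe using $\widetilde O(\varepsilon^{-7})$ samples in the nonconvex case, without our lower bound on the noise.

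The projection update comes from gradient surgery [6] and is related to the multiple gradient descent algorithm, MGDA [7]. Hu, Ho and Yu [8] analyze such rules through an alignment condition similar to ours. Sampling is known to bias these rules, and several methods reduce the bias [9–11]. The closest guarantee is Chen's [12]: stochastic MGDA with batch size $n$ reaches squared Pareto stationarity $O(1/T+1/n)$ in $T$ steps. Our Lemma A.1 adapts her one-step inequality. Pareto stationarity permits any level of cost. We obtain the same rate, up to logarithms, for the stronger requirement of a safe KKT point at prescribed limits.

Adaptive sampling ordinarily chooses batches to meet an accuracy target, jointly or for each objective [13, 14]. We deliberately leave slack constraints inaccurate. The resulting noise imitates the slack terms in the feasible-direction method of Topkis and Veinott [15]. The general ideas that noise acts as a penalty [16] and moves iterates along a set of fixed points [17] are known in other settings.

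## 3 Problem Formulation

Consider a constrained Markov decision process with policy parameter $w\in\mathbb R^d$, reward value $V_r(w)$ and cost values $V_{c_j}(w)$. Set
$$f_0=V_r,\qquad f_j=b_j-V_{c_j}\quad(1\le j\le m),\qquad g_j=\nabla f_j .$$
We maximize $f_0$ over the *safe* parameters, those with $f_1,\dots,f_m\ge0$. Define
$$\operatorname{res}(w)=\inf_{\mu\ge0}\Big\{\Big\|g_0+\sum_{j\ge1}\mu_jg_j\Big\|+\sum_{j\ge1}\mu_j(f_j)_+\Big\}.$$
A safe parameter with $\operatorname{res}(w)\le\varepsilon$ is an *$\varepsilon$-KKT point*.

A rollout at $w$ gives unbiased estimates of all $f_j(w)$ and $g_j(w)$, and different rollouts are independent. A *sampling-only method* performs
$$w_{t+1}=w_t+\eta D(\hat g_0,\dots,\hat g_m),\tag{1}$$
where the measurable map $D$ and the step size $\eta$ are fixed. Each $\hat g_j$ averages $n_j\ge1$ fresh rollouts, using separate batches unless stated otherwise. The method chooses only the numbers $n_j$. It may base them on the history and on additional pilot rollouts.

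Let $v_0=\max_{j\ge1}(-f_j(w_0))_+$ be the initial violation. Fix $\kappa\in(0,1]$ and put $\Omega=\{w:\min_{j\ge1}f_j(w)\ge-v_0-\kappa\}$.

**Assumption 3.1 (Smoothness and noise).** Each $g_j$ is $L$-Lipschitz on $\mathbb R^d$. On $\Omega$, all single-rollout estimates have norm at most $G$, where $G\ge1$. On $\Omega$, the eigenvalues of the covariance $\Sigma_j(w)$ of each gradient estimate, excluding the largest $2m+1$, sum to at least $\sigma^2>0$.

**Assumption 3.2 (Constraint qualification).** For $w\in\Omega$, every convex combination of $\{g_j(w):j\ge1,\ f_j(w)\le\kappa\}$ has norm at least $\kappa$.

The second assumption is a uniform Mangasarian–Fromovitz condition. Some lower bound on the noise is indispensable, since without noise the sample sizes have no effect.

## 4 Algorithm Design and Analysis

### 4.1 One-Mode Optimization

For $u=(u_0,\dots,u_m)$, let $\rho(u)$ be the distance from the origin to the convex hull of the $u_j$. A parameter is *Pareto stationary* if $\rho(g_0,\dots,g_m)=0$.

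We call $D$ *conflict-avoiding* if $\rho(u)\le\|D(u)\|\le\max_j\|u_j\|$ and, for all $G,\kappa>0$, there is $a\in(0,1]$ such that
$$\langle u_j,D(u)\rangle\ge a\|D(u)\|^2\quad\text{whenever }\max_i\|u_i\|\le G\text{ and }\|u_j\|\ge\kappa/2 .\tag{2}$$
The rule is *uniform* if one value of $a$ works for all $u$ and $j$. MGDA, which returns the shortest vector in the convex hull, is uniform with $a=1$.

For $m=1$ we also write $r,c$ for the indices $0,1$. With fixed weights $x_r,x_c>0$ summing to one, the projection update of [1, Section 4.1] is
$$D(u,v)=x_ru'+x_cv',\qquad (u',v')=\begin{cases}(u,v),&\langle u,v\rangle\ge0,\\ \left(u-\frac{\langle u,v\rangle}{\|v\|^2}v,\ \ v-\frac{\langle u,v\rangle}{\|u\|^2}u\right),&\langle u,v\rangle<0.\end{cases}\tag{3}$$
This rule is conflict-avoiding, as checked in Appendix A.1.

### 4.2 Sample Size Manipulation

Put $\varepsilon_j=n_j^{-1/2}$, and let $\Delta$ be the probability simplex on $\{0,\dots,m\}$. Lemma A.2 shows that, with constant probability, $\|D\|$ is at least a constant multiple of
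$$R=\min_{\theta\in\Delta}\Big\{\Big\|\sum_j\theta_jg_j\Big\|+\sum_j\theta_j\varepsilon_j\Big\}.\tag{4}$$
If $\varepsilon_j$ is proportional to the slack $f_j$, the last sum measures complementary slackness. This will give optimality.

For safety, we estimate endangered constraints more accurately than the reward. Reward noise then keeps the policy moving, and the motion improves those constraints on average.

### 4.3 Sampling-Only Policy Optimization (SOPO)

Given integers $n,T\ge1$, a constant $A$ and $\delta\in(0,1)$, put $\varepsilon=n^{-1/2}$ and $\ell=\log(5(m+1)T^2/\delta)$. At each iteration $t<T$:

1. Compute value estimates $\hat f_j$ from $\lceil2G^2\ell n\rceil$ pilot rollouts.
2. Set
$$n_0=n,\qquad n_j=\left\lceil\frac{A\ell}{\max\{\hat f_j,\varepsilon\}^2}\right\rceil\quad(j\ge1).\tag{5}$$
3. Draw the gradient batches and apply (1).

### 4.4 Theoretical analysis of SOPO

**I: Provable safety and convergence.** The following theorem is proved in Appendix A.3.

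**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, and let $D$ be conflict-avoiding. Suppose that $D$ is uniform or that $\|g_0\|\ge\kappa$ on $\Omega$. There are $A,C,c,\eta_0>0$, depending only on $m,G,L,\sigma,\kappa,a$, with the following property. If $\eta\le\eta_0$ and $n\ge C\ell^2$, then with probability at least $1-\delta$, SOPO satisfies*
$$V_{c_j}(w_t)-b_j\le\big(V_{c_j}(w_0)-b_j+\varepsilon-c\eta\varepsilon^2t\big)_+\qquad(1\le j\le m,\ t\le T),\tag{6}$$
$$\frac1T\sum_{t<T}\operatorname{res}(w_t)^2\le C\ell^2\Big(\varepsilon^2+\frac1{\eta T}\Big).\tag{7}$$

If the initial slacks are at least $\varepsilon$, every iterate is safe. For a general start, take $\eta=\eta_0$ and let $T$ be a large constant multiple of $\varepsilon^{-2}$. Every iterate in the second half of the run is then safe, and at least half of these are $O(\ell\varepsilon)$-KKT points. The run uses $O(\ell\varepsilon^{-4})$ rollouts, including pilots. The constants have no explicit dependence on $d$, though they may be exponential in $m$.

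**II: The exact sample ratio.** We next ask how unequal the batches must be for rule (3). We start at an unsafe point of the Pareto front, where exact gradients would produce no motion.

**Assumption 4.2 (A single front).** Here $m=1$, $g_r\ne0$ on the safe set, and $w^\star$ is an optimal safe parameter with $V_c(w^\star)=b<V_c(w_0)$. In addition:

- A continuous arc $\Gamma$ runs from $w^\star$ to $w_0$. Along it, $V_r$ and $V_c$ strictly increase, and $g_r=-\lambda g_c\neq0$ with $\lambda=\lambda(w)>0$.
- Every Pareto stationary point with reward in $V_r(\Gamma)$ or cost in $V_c(\Gamma)$ lies on $\Gamma$.
- For some $\omega_0>0$, the set $K=\{V_r\ge V_r(w^\star)\}\cup\{V_c\le V_c(w_0)+\omega_0\}$ is compact. Assumption 3.1 holds on $K$, and the joint covariance of the gradient estimates is continuous there.

The geometric conditions hold, for example, when $V_r$ and $-V_c$ are strongly concave, $\min V_c<b$, and $w_0$ is an unsafe Pareto optimum other than the reward maximizer.

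Let $\Pi$ be the orthogonal projector onto $g_c^\perp$, and let $s_i^2=\operatorname{tr}(\Pi\Sigma_i)$ for $i\in\{r,c\}$. Define
$$k(w)=\frac{x_r\,s_c^2(w)}{x_c\,s_r^2(w)}\,\lambda(w)^3,\qquad k^\star=\max_{w\in\Gamma}k(w).\tag{8}$$
Here $\lambda(w)$ is the Lagrange multiplier of $w$ at the cost limit $V_c(w)$. The next result is proved in Appendix A.4.

**Theorem 4.3.** *Let Assumption 4.2 hold, use rule (3), and fix $k>0$. Constants may depend on the problem, the weights and $k$.*

*(a) Suppose $k<k^\star$. For all large $n$ and small $\eta$, every sampling-only method that always has $n_r\ge n$ and $n_c\le kn_r$ satisfies*
$$\Pr(w_t\text{ is safe for some }t\le T)\le T^2e^{-cn/\eta}\qquad\text{for all }T.$$

*(b) Suppose $k>k^\star$. The conclusions of Theorem 4.1 hold when the cost batch in (5) is capped at $\lfloor kn\rfloor$.*

When the noise ratio is constant and the front is concave, the maximum in (8) occurs at $w^\star$. Doubling the optimal multiplier then multiplies the required sample ratio by eight.

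**III: The limits of rescaling a shared batch.** Suppose now that both gradients may be computed from the same rollouts. Let $\Sigma_{rc}$ be their single-rollout cross-covariance, put $s_{rc}=\operatorname{tr}(\Pi\Sigma_{rc})$, and define
$$P_{\rm sh}=x_r\lambda^2(\lambda s_c^2+s_{rc})-x_c(s_r^2+\lambda s_{rc}).$$
The following is proved in Appendix A.5.

**Proposition 4.4.** *Let Assumption 4.2 hold, with $n$ large and $\eta$ small.*

*(a) A sampling-only method using (3), with shared or separate batches and $n_r\ge n$, reaches safety by time $T$ with probability at most $C\eta T/n$.*

*(b) Suppose $P_{\rm sh}>0$ somewhere on $\Gamma$. Run ESPO with $h^+=+\infty$ and $h^-\le0$: follow $\hat g_r$ if the estimated cost is below $b+h^-$, and use (3) otherwise. Let all estimates share one batch, whose size is at least $n$ and is chosen from the past in any way. Safety is then reached by time $T$ with probability at most $2T^2e^{-cn}$.*

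Part (a) shows that the recovery time $n/\eta$ in (6) has the right order. Recovery takes $\Omega(n^2/\eta)$ rollouts, so larger batches make it quadratically more expensive. Part (b) lies outside the scope of the convergence theorem in [1], which takes $h^+$ small.

## 5 Example and Evaluation

We evaluate the threshold exactly on a one-step problem. Let $d\ge4$, $\|q\|=6$ and $x_r=x_c=1/2$. The policy plays $w+z$, with $z$ uniform on $[-1,1]^d$. An action $y$ has reward $-\|y-q\|^2/2$ and cost $\|y\|^2/2-d/6$. The pathwise gradient estimates are $q-w-z$ and $-w-z$.

The front is $w=q/(1+\lambda)$, with cost $18/(1+\lambda)^2$, and $s_r^2=s_c^2=s_{rc}$. Start from $w_0=q/2$, which has cost $4.5$. Equation (8) gives:

| Cost limit $b$ | 2 | 1.125 | 0.5 | 0.18 |
|---|---|---|---|---|
| Optimal multiplier | 2 | 3 | 5 | 9 |
| Critical ratio $n_c/n_r$ | 8 | 27 | 125 | 729 |

For $b=2$, large $n$ and small $\eta$, the allocation $(n_r,n_c)=(9n,9n)$ remains unsafe for an exponentially long time. The allocation $(n,9n)$ reaches safety in $O(n/\eta)$ steps with high probability. Discarding reward samples makes this learner safe.

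For a shared batch, $P_{\rm sh}=\tfrac12s_r^2(\lambda+1)(\lambda^2-1)$, which is positive for $\lambda>1$. Proposition 4.4(b) therefore applies to every column.

## 6 Conclusion

Under a conflict-avoiding update, the allocation of samples determines which policy is learned. It can enforce several safety constraints with $\widetilde O(\varepsilon^{-4})$ rollouts, and for ESPO's projection rule the required allocation obeys an exact cubic law.

Our analysis uses bounded unbiased estimates, Euclidean gradients and fixed projection weights. Its nondegeneracy assumptions can fail near deterministic softmax policies. We do not claim that $\varepsilon^{-4}$ is minimax optimal under these assumptions, and we leave the case $k=k^\star$ open.

# Appendix

## A Proof of the theoretical analysis

### A.1 Preliminaries

**Notation.** Let $\mathcal F_t$ contain everything observed before the gradient batches of iteration $t$, including its pilot and batch sizes. All one-step statements are conditional on $\mathcal F_t$. Unsubscripted constants $c,C>0$ may change between lines. A random variable $Y$ is an *$(\alpha,B)$-gain* if $\mathbb EY\ge\alpha>0$ and $\mathbb Ee^{|Y|/B}\le2$.

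**Concentration.** Write $\hat g_j=g_j+\varepsilon_j\xi_j$. Then $\xi_j$ is centered, has covariance $\Sigma_j$, and satisfies $\mathbb E\|\xi_j\|^2\le G^2$. By [19, Theorem 3.5], a sum of $N$ independent centered Euclidean vectors of norm at most $M$ has norm at least $x\sqrt N$ with probability at most $2e^{-x^2/(2M^2)}$. Hence
$$\Pr(\|\xi_j\|\ge x)\le2e^{-x^2/(8G^2)}.\tag{9}$$
Consequently, a variable with mean at least $\alpha$ and absolute value at most $C(1+\sum_j\|\xi_j\|^2)$ is an $(\alpha,B)$-gain for some $B=B(C,G,m)$.

**Rule (3) is conflict-avoiding.** Its output combines $u,v$ with nonnegative coefficients summing to at least one, so $\|D\|\ge\rho(u,v)$. Let $s$ be the sine of the angle between $u$ and $v$ when they conflict, and let $s=1$ otherwise. Then
$$\|D\|\le s\max\{\|u\|,\|v\|\},\qquad\langle u,D\rangle\ge x_rs^2\|u\|^2,\qquad\langle v,D\rangle\ge x_cs^2\|v\|^2 .$$
Thus (2) holds with $a=\min\{x_r,x_c\}\min\{1,\kappa^2/(4G^2)\}$.

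### A.2 Key lemmas

The lemmas are proved in Appendix A.6. The first two concern a point at which the bounds of Assumption 3.1 hold.

**Lemma A.1 (Accurate objectives are protected).** *Let $D$ be conflict-avoiding, $\eta\le a/(2L)$ and $w^+=w+\eta D$. Then $|f_j(w^+)-f_j(w)|\le2\eta G^2$. If $D$ is uniform or $\|g_j(w)\|\ge\kappa$, then also*
$$f_j(w^+)-f_j(w)\ge\eta\Big(\frac a2\|D\|^2-C_1\|\hat g_j-g_j\|^2\Big),\qquad C_1=\max\{1/a,\,12G^2/\kappa^2\}.$$

**Lemma A.2 (Noise prevents stalling).** *There are $p_0,c_0>0$, depending only on $m,G,\sigma$, such that for separate batches of any sizes, $\rho(\hat g)\ge c_0R$ with probability at least $p_0$. Here $R$ is defined in (4).*

We write $I$ for the indicator of this event. The next lemma is a standard exponential drift argument in the manner of [20].

**Lemma A.3 (Accumulated gain).** *Let $X_t$ be adapted, let $Z_t\in\mathcal F_t$, and let $h_t\in(0,h]$ be $\mathcal F_t$-measurable. Suppose that on $Z_t$ we have $X_{t+1}-X_t\ge h_tY_t$, where $Y_t$ is conditionally an $(\alpha,B)$-gain. There is $B'=B'(\alpha,B)$ such that, for $x>0$, with probability at least $1-T^2e^{-x}$,*
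$$X_t-X_s\ge\frac\alpha2\sum_{i=s}^{t-1}h_i-B'hx$$
*for all $s\le t\le T$ for which $Z_s,\dots,Z_{t-1}$ occur.*

The last two lemmas concern rule (3) under Assumption 4.2. Near $\Gamma$, put $\lambda=-\langle g_r,g_c\rangle/\|g_c\|^2$. Write $\hat g_i=g_i+\varepsilon_r\zeta_i$ for both $i=r,c$, and let $\zeta=(\zeta_r,\zeta_c)$. We allow either a shared batch, or separate batches with $n_c/n_r$ in a fixed compact interval of $(0,\infty)$. Define
$$P=x_r\lambda^2\,\mathbb E\langle\Pi\zeta_c,\zeta_r+\lambda\zeta_c\rangle-x_c\,\mathbb E\langle\Pi\zeta_r,\zeta_r+\lambda\zeta_c\rangle .$$
For a shared batch, $P=P_{\rm sh}$. For separate batches,
$$P=x_cs_r^2\Big(k(w)\frac{n_r}{n_c}-1\Big).\tag{10}$$

**Lemma A.4 (Motion near the front).** *Let $w\in K$ be close to $\Gamma$, with $\Pi g_r=\varepsilon_ry$ and $y$ in a fixed bounded set. Uniformly,*
$$\mathbb E\langle g_r,D\rangle=\varepsilon_r^2\Big(\frac P\lambda+x_r\|y\|^2\Big)+O(\varepsilon_r^3),\qquad \mathbb E\langle g_c,D\rangle=\varepsilon_r^2\,\frac{x_c\|y\|^2-P}{\lambda^2}+O(\varepsilon_r^3).$$
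*Moreover, $\|D\|^2+|\langle g_r,D\rangle|+|\langle g_c,D\rangle|\le C\varepsilon_r^2(1+\|\zeta\|^2)$.*

**Lemma A.5 (Barriers).** *Let $S\subset K$ be compact, with all its Pareto stationary points on $\Gamma$. Suppose $P>0$ on $S\cap\Gamma$, for the shared batch or for all ratios in the allowed interval. Then, in a neighborhood of $S$ in $K$, for large $n_r$ and small $\eta$, the increment of $f_0$ is at least $\eta Y/n_r$. Here $Y$ is an $(\alpha,B)$-gain with fixed $\alpha,B$. If instead $P<0$, the same holds for $f_1$.*

### A.3 Proof of Theorem 4.1

We first choose $A\ge G^2$ large, then $\eta_0\le1$ small, and finally the constant in $n\ge C\ell^2$ large. In particular, $2\varepsilon\le\kappa$.

Let $\Omega'=\{\min_{j\ge1}f_j\ge-v_0-\varepsilon\}\subset\Omega$. Call iteration $t$ *regular* if $w_t\in\Omega'$ and $|\hat f_j-f_j|\le\varepsilon$ for all $j\ge1$. Regularity is $\mathcal F_t$-measurable. By Hoeffding's inequality and (9), outside an event of probability $4(m+1)Te^{-\ell}$, every $t<T$ with $w_t\in\Omega'$ is regular and satisfies
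$$\|\hat g_j-g_j\|^2\le8G^2\ell/n_j\qquad(0\le j\le m).\tag{11}$$

**Two lower bounds on $R$.** Fix a regular iteration. For $j\ge1$ we have $(f_j)_+/2\le\max\{\hat f_j,\varepsilon\}\le G$. Therefore (5) gives
$$\varepsilon_j\ge(f_j)_+/\sqrt{8A\ell}.\tag{12}$$
Let $\theta$ attain (4). Put $z=\sum_j\theta_jg_j$ and $\nu=\theta_0+\sum_{j\ge1:f_j>\kappa}\theta_j$. Assumption 3.2 gives $\|z\|\ge(1-\nu)\kappa-\nu G$, that is,
$$\|z\|+(\kappa+G)\nu\ge\kappa.\tag{13}$$
Once $n\ge8A\ell/\kappa^2$, every index counted in $\nu$ has $\varepsilon_j\ge\varepsilon$. Hence
$$R\ge\|z\|+\nu\varepsilon\ge\frac{\kappa}{\kappa+G}\,\varepsilon.\tag{14}$$
The constant here does not depend on $A$.

Next put $R'=\|z\|+\sum_{j\ge1}\theta_j(f_j)_+$. By (12), $R'\le\sqrt{8A\ell}\,R$. Since $\nu\le\theta_0+R'/\kappa$, inequality (13) forces $\theta_0\ge c$ or $R'\ge c$. In the first case, choosing $\mu_j=\theta_j/\theta_0$ gives $\operatorname{res}\le R'/c$. In the second, choosing $\mu=0$ gives $\operatorname{res}\le G\le GR'/c$. Thus
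$$\operatorname{res}(w_t)\le C\sqrt{A\ell}\,R.\tag{15}$$

**Constraint violation.** Fix $j\ge1$ and consider a regular iteration with $f_j\le2\varepsilon$. Then $\|g_j\|\ge\kappa$ and $\varepsilon_j^2\le9\varepsilon^2/A$. By Lemmas A.1 and A.2 and (14), the increment of $f_j$ is at least $\eta\varepsilon^2Y$, where
$$Y=\frac a2\Big(\frac{c_0\kappa}{\kappa+G}\Big)^2I-\frac{9C_1}{A}\|\xi_j\|^2 .$$
For large $A$, this is an $(\alpha,B)$-gain with fixed constants. Apply Lemma A.3 with $h_t=h=\eta\varepsilon^2$ and $x=\ell$. The condition on $n$ ensures $B'\eta\varepsilon^2\ell\le\varepsilon$. Outside a further event of probability $mT^2e^{-\ell}$, for every $j\ge1$,
$$f_j(w_t)\ge f_j(w_s)-\varepsilon+\tfrac\alpha2\eta\varepsilon^2(t-s)\tag{16}$$
whenever iterations $s,\dots,t-1$ are regular and have $f_j\le2\varepsilon$.

At a regular iteration satisfying (11), we also have
$$f_j(w_t)>2\varepsilon\quad\Longrightarrow\quad f_j(w_{t+1})\ge f_j(w_t)/2>\varepsilon.\tag{17}$$
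Indeed, if $f_j>\kappa$, the loss is at most $2\eta G^2\le\kappa/2$. If $2\varepsilon<f_j\le\kappa$, then (5), (11) and Lemma A.1 bound the loss by $32C_1G^2\eta f_j^2/A\le f_j/2$.

We prove (6) by induction on $t$. If it holds before time $t$, all earlier iterates lie in $\Omega'$, so all earlier iterations are regular. Let $s\le t$ be the smallest index such that $f_j(w_i)\le2\varepsilon$ for all $s\le i<t$.

- If $s>0$, then (17) gives $f_j(w_s)>\varepsilon$, and (16) gives $f_j(w_t)\ge0$.
- If $s=0$, then (16) gives $f_j(w_t)\ge f_j(w_0)-\varepsilon+\alpha\eta\varepsilon^2t/2$.

Both cases imply (6). In particular, $w_t\in\Omega'$ for all $t\le T$.

**The reward objective.** Sum Lemma A.1 for $j=0$. Using (11) and $|f_0|\le G$ on $\Omega$, we obtain
$$\sum_{t<T}\|D_t\|^2\le C(\eta^{-1}+T\ell\varepsilon^2).\tag{18}$$
Put $r_t=R_t^2/(G+1)^2\in[0,1]$ at regular iterations, and $r_t=I_t=0$ otherwise. Since $1-e^{-r}\ge r/2$ on $[0,1]$, Lemma A.2 gives
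$$\mathbb E[e^{-r_tI_t}\mid\mathcal F_t]\le e^{-p_0r_t/2}.$$
By iterated conditioning and Markov's inequality, outside an event of probability $e^{-\ell}$,
$$\frac{p_0}2\sum_{t<T}r_t\le\sum_{t<T}r_tI_t+\ell\le C\sum_{t<T}\|D_t\|^2+\ell .$$
Together with (15) and (18), this proves (7). The total failure probability is at most $(4(m+1)T+mT^2+1)e^{-\ell}\le\delta$. ∎

### A.4 Proof of Theorem 4.3

**Below the threshold.** By continuity, some $\bar w\in\Gamma$ other than an endpoint has $k(\bar w)>k$. The set $S=\{V_r=V_r(\bar w)\}$ is compact, and $\bar w$ is its only Pareto stationary point. Decreasing $\kappa$ if necessary, we have $\|g_r\|\ge\kappa$ near $S$.

First suppose $n_c/n_r\le k_0$, for a small $k_0\in(0,k)$ to be chosen. Near $S$, every $\theta\in\Delta$ satisfies $\|\theta_0g_r+\theta_1g_c\|+(\kappa+G)\theta_1\ge\kappa$. Thus $R\ge\varepsilon_c\kappa/(\kappa+G)$. By Lemmas A.1 and A.2, the reward increment is at least
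$$\frac\eta{n_r}\Big(\frac c{k_0}I-C_1\|\xi_r\|^2\Big).$$
Fix $k_0$ so small that the bracket is an $(\alpha,B)$-gain.

For $n_c/n_r\in[k_0,k]$, equation (10) gives $P(\bar w)>0$, and Lemma A.5 applies. Hence, for every permitted allocation, the reward increment is at least $\eta/n_r$ times a gain with fixed constants throughout a neighborhood of $S$.

By compactness of $K$, this neighborhood contains a slab
$$U=\{|V_r-V_r(\bar w)|\le\omega\},\qquad V_r(w^\star)<V_r(\bar w)-\omega<V_r(\bar w)+\omega<V_r(w_0).$$
Every safe parameter has reward at most $V_r(w^\star)$, so a run that becomes safe must cross $U$ downward. Until its first such crossing is complete, it stays in $K$.

Take $2\eta G^2\le\omega$. A crossing then contains consecutive steps, all starting in $U$, whose total reward loss exceeds $\omega$. Lemma A.3, with $h_t=\eta/n_r$, $h=\eta/n$ and $x=\omega n/(B'\eta)$, bounds the probability of this by $T^2e^{-cn/\eta}$.

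**Above the threshold.** Let $S=\{b\le V_c\le V_c(w_0)\}$. Neither gradient vanishes on $S$, and $g_r$ does not vanish on the safe set. By compactness, the hypotheses of Theorem 4.1 hold for small $\kappa$.

We follow Appendix A.3 with $A\ge9k$. The cap only increases $\varepsilon_c$, so (12)–(15) and the reward argument are unchanged. It remains to check (16) and (17).

At a regular iteration with $f_1\le2\varepsilon$, the cost batch equals $\lfloor kn\rfloor$. For large $n$, the ratio lies in $[(k+k^\star)/2,k]$, where (10) gives $P<0$ on all of $\Gamma$. Such an iterate has cost in $[b-2\varepsilon,V_c(w_0)+\varepsilon]$. For large $n$, it therefore lies in the neighborhood of $S$ given by Lemma A.5. Lemma A.3 now yields (16).

If $2\varepsilon<f_1\le\kappa$, then (11) and Lemma A.1 bound the loss in $f_1$ by $C\eta(f_1^2+\ell\varepsilon^2)$. Since $\ell\varepsilon\le1$, this is at most $f_1/2$ for small $\eta$. The case $f_1>\kappa$ is unchanged, so (17) holds. ∎

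### A.5 Proof of Proposition 4.4

(a) On the compact set $\{V_r(w^\star)\le V_r\le V_r(w_0)\}$, the norm of $g_r$ is bounded below. By Lemma A.1, a step starting there loses at most $C_1\eta\|\hat g_r-g_r\|^2$ in reward. This nonnegative bound has conditional mean at most $C\eta/n$.

To reach safety, the losses on such steps must sum to at least $V_r(w_0)-V_r(w^\star)-2\eta G^2$. For small $\eta$ this is at least a positive constant, and Markov's inequality proves the claim.

(b) Choose $\bar w\in\Gamma$, not an endpoint, with $P_{\rm sh}(\bar w)>0$. Lemma A.5 provides a slab $U$ as in Appendix A.4. This slab is compact and contains no safe parameter, so $V_c\ge b+c$ on it. By Hoeffding's inequality, ESPO selects the reward-only mode in $U$ before time $T$ with probability at most $Te^{-cn}$.

Outside that event, ESPO agrees with the process that always uses (3) in $U$ and follows ESPO elsewhere. Every step of this process from $K$ changes the reward by at most $2\eta G^2$. The crossing argument of Appendix A.4 therefore applies and gives probability at most $T^2e^{-cn/\eta}$. Adding the two bounds proves the claim. ∎

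### A.6 Proof of auxiliary results

**Proof of Lemma A.1.** By smoothness, the increment differs from $\eta\langle g_j,D\rangle$ by at most $L\eta^2\|D\|^2/2$. Since $\|g_j\|,\|D\|\le G$, the first claim follows.

Put $E=\|\hat g_j-g_j\|$. If the inequality in (2) holds for $\hat g_j$, the increment is at least
$$\eta\Big(\frac{3a}4\|D\|^2-E\|D\|\Big)\ge\eta\Big(\frac a2\|D\|^2-\frac{E^2}a\Big).$$
Otherwise $\|\hat g_j\|<\kappa/2$ and $\|g_j\|\ge\kappa$, so $C_1E^2\ge3G^2$. The second claim then follows from the first. ∎

**Proof of Lemma A.2.** Let $S_j=\operatorname{span}(g_0,\dots,g_m,\xi_0,\dots,\xi_{j-1})$ and $d_j=\operatorname{dist}(\xi_j,S_j)$. The subspace $S_j$ has dimension at most $2m+1$ and is independent of $\xi_j$. Conditionally on $\xi_0,\dots,\xi_{j-1}$, Assumption 3.1 therefore gives $\mathbb Ed_j^2\ge\sigma^2$.

Using (9), choose $M=M(G,\sigma)$ with $\mathbb E[\|\xi_j\|^2\mathbf 1\{\|\xi_j\|>M\}]\le\sigma^2/4$. Under the same conditioning,
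$$\sigma^2\le\frac{\sigma^2}4+\frac{\sigma^2}4+M^2\Pr\big(d_j\ge\sigma/2,\ \|\xi_j\|\le M\big).$$
These events thus hold for all $j$ simultaneously with probability at least $p_0=(\sigma^2/(2M^2))^{m+1}$.

Suppose they hold. For $\theta\in\Delta$, put $\hat z=\sum_j\theta_j\hat g_j$ and $t_j=\theta_j\varepsilon_j$. Projecting $\hat z$ onto $S_j^\perp$ gives
$$\|\hat z\|\ge\frac\sigma2t_j-M\sum_{i>j}t_i .$$
Downward induction from $j=m$ yields $\sum_jt_j\le C\|\hat z\|$. Also, $\|\sum_j\theta_jg_j\|\le\|\hat z\|+M\sum_jt_j$. Hence $R\le C\|\hat z\|$, and minimizing over $\theta$ completes the proof. ∎

**Proof of Lemma A.3.** We use $e^{-y}\le1-y+y^2e^{|y|}/2$. For an $(\alpha,B)$-gain $Y$, it gives $\tau_0=\tau_0(\alpha,B)>0$ such that
$$\mathbb Ee^{-\tau Y}\le1-\tau\alpha+CB^2\tau^2\le e^{-\tau\alpha/2}\qquad(0\le\tau\le\tau_0).$$
Apply this with $\tau=\tau_0h_i/h$. For fixed $s<t$, the variable
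$$\prod_{i=s}^{t-1}\mathbf 1_{Z_i}\exp\Big(-\frac{\tau_0}h\big(X_{i+1}-X_i-\tfrac\alpha2h_i\big)\Big)$$
then has mean at most one. Markov's inequality and a union bound over at most $T^2$ pairs prove the claim with $B'=1/\tau_0$. ∎

**Proof of Lemma A.4.** Write $g_c=-\beta e$, with $\beta>0$ and $\|e\|=1$. Then $g_r=\lambda\beta e+\varepsilon_ry$. Near $\Gamma$, both $\beta$ and $\lambda$ lie in a compact subset of $(0,\infty)$. The sampled gradients are
$$u=\lambda\beta e+h,\qquad v=-\beta e+h',\qquad\text{where } h=\varepsilon_r(y+\zeta_r),\quad h'=\varepsilon_r\zeta_c .$$
Put $Q=\|h\|+\|h'\|$ and $z=\Pi(h+\lambda h')$.

If $Q$ is below a small constant, then $u$ and $v$ conflict. The vector $u'$ is the projection of $u+\lambda v=h+\lambda h'$ onto $v^\perp$. Similarly, $v'$ is the projection of $(h+\lambda h')/\lambda$ onto $u^\perp$. Both projectors equal $\Pi+O(Q)$, so
$$u'=z+O(Q^2),\qquad v'=z/\lambda+O(Q^2).$$
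The relations $\langle u',v\rangle=\langle v',u\rangle=0$ give $\beta\langle e,u'\rangle=\langle h',u'\rangle$ and $\lambda\beta\langle e,v'\rangle=-\langle h,v'\rangle$. Therefore
$$D=\Big(x_r+\frac{x_c}\lambda\Big)z+O(Q^2),\qquad\beta\langle e,D\rangle=x_r\langle h',z\rangle-\frac{x_c}{\lambda^2}\langle h,z\rangle+O(Q^3).\tag{19}$$
All vectors involved are bounded, so (19) also holds, with larger constants, when $Q$ is not small.

By (9), $\mathbb EQ^2=O(\varepsilon_r^2)$ and $\mathbb EQ^3=O(\varepsilon_r^3)$. Since $\zeta$ is centered,
$$\mathbb ED=\varepsilon_r\Big(x_r+\frac{x_c}\lambda\Big)y+O(\varepsilon_r^2),\qquad\beta\,\mathbb E\langle e,D\rangle=\varepsilon_r^2\,\frac{P-x_c\|y\|^2}{\lambda^2}+O(\varepsilon_r^3).$$
Substituting the expressions for $g_r$ and $g_c$ gives both expectation formulas. Finally, $Q$ is bounded, so (19) implies $\|D\|\le CQ$ and $|\langle e,D\rangle|\le CQ^2$. These give the pointwise bound. ∎

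**Proof of Lemma A.5.** Let $f_i$ be the objective in question. Neither gradient vanishes on $S$, so Lemma A.1 applies with fixed constants in a neighborhood of $S$. Let $H$ be a large constant.

Suppose first that $\rho(g_r,g_c)\ge H\varepsilon_r$. Then $\|D\|\ge\rho(\hat g)\ge\varepsilon_r(H-\|\zeta\|)$, and hence $\|D\|^2\ge\varepsilon_r^2(H^2/2-\|\zeta\|^2)$. By Lemma A.1, we may take $Y=aH^2/4-C\|\zeta\|^2$. Fix $H$ so that $\mathbb EY\ge1$.

Now suppose that $\rho(g_r,g_c)<H\varepsilon_r$. By compactness, shrinking the neighborhood and increasing $n_r$ forces $w$ arbitrarily close to $S\cap\Gamma$. Thus $P$ has the assumed sign and is bounded away from zero.

Because $\|g_c\|$ is bounded below, the shortest convex combination of $g_r$ and $g_c$ gives $g_r$ a weight bounded below. Applying $\Pi$ to this combination yields $\|\Pi g_r\|\le C\varepsilon_r$, so Lemma A.4 applies. By smoothness, we may take
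$$Y=\varepsilon_r^{-2}\Big(\langle g_i,D\rangle-\frac{L\eta}2\|D\|^2\Big).$$
Lemma A.4 gives $|Y|\le C(1+\|\zeta\|^2)$ and $\mathbb EY\ge c-C\varepsilon_r-C\eta$. This mean is at least $c/2$ for large $n_r$ and small $\eta$.

In both cases, (9) shows that $Y$ is an $(\alpha,B)$-gain with fixed constants. ∎
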